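\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{Randomized Majority Teams in Adversarial Task Allocation:\\ One Target Is Easy, Two Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A requester whose workers may be attacked has two basic defenses: randomizing the allocation, and letting a team of workers vote on each valuable task. In the adversarial task allocation model of Hajaj and Vorobeychik, optimal randomized policies for heterogeneous tasks were known only with one worker per task. We ask which workers should serve together when the two defenses are combined.

We study unweighted majority voting by independent workers of proficiency at least $1/2$, where the weakest member of an even team serves as an alternate. When one worker is attacked, we compute an exactly optimal randomized policy in polynomial time, for arbitrary utilities, budgets and team sizes, under both integrity and denial-of-service attacks. The algorithm rests on a structural result. If proficiencies are distinct and lie in $(1/2,1)$, optimal odd teams never interleave: apart from shared members, everyone in one team is better than everyone in the other. (Under denial of service this applies to odd teams of at least three.) For every fixed number of targets greater than one, deciding whether a given utility can be guaranteed is NP-complete, even for a single task. This hardness uses proficiencies given in binary to high precision.
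\end{abstract}

\section{Introduction}

Giving one task to several workers and taking a vote is a standard way to obtain reliable answers in crowdsourcing and distributed computing. If nobody interferes, it is clear whom to ask: the best team of a given size consists of the most proficient workers. An attacker who knows this will target those workers, so the requester (defender) has reason to draw teams at random. But it is not enough to decide how often each worker serves. A vote is not additive in its voters, and the defender must also decide \emph{who serves with whom}.

We study this question in the model of Hajaj and Vorobeychik~\cite{HV17}. The defender commits to a randomized allocation of labeling tasks, and an attacker who sees the policy, but not its realization, then picks a target. Those authors solve the game when each task has one worker. They observe that teams can do better when tasks differ in utility, and leave that case open. We allow teams of any size and aggregate labels by majority, with the weakest member of an even team held in reserve.

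We first consider a single target, as in the original model. One might expect the defender to balance its teams by spreading the strong workers among them. We show that it sorts them. For distinct proficiencies in $(1/2,1)$, no optimal policy uses, for example, both the team ranked $\{1,3,5\}$ and the team ranked $\{2,4,6\}$, even on different tasks (Theorem~\ref{thm:sorted}). The same argument reduces the exponentially many teams to a short list of possible best responses. This gives an exact polynomial-time algorithm for all proficiencies in $[1/2,1]$ and all utilities and budgets (Theorem~\ref{thm:alg}).

We then let the attacker choose $\tau$ targets. For every fixed $\tau\ge2$, solving the game exactly is NP-hard (Theorem~\ref{thm:hard}), although the game is zero-sum and the attacker has only polynomially many strategies. The reason is that two targets can force the defender to seat every pair of workers together about equally often, and choosing the best such schedule encodes Subset Sum. Both complexity results hold for integrity attacks and for denial of service.

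\paragraph{Related Work}
The closest work is~\cite{HV17} and its successor~\cite{HV18}. The latter treats deterministic assignments against several targets, and handles teams with a greedy heuristic. Schwartz and Tokekar~\cite{ST20} also study redundant assignment against an attacker who sees the assignment. We know of no earlier exact algorithm, structure theorem or hardness result for randomized allocation to voting teams.

A second line of work composes juries without an adversary. Cao et al.~\cite{Cao12} show that the best jury of a given size consists of the best individuals, and study selection when jurors have prices. Ben-Yashar and Danziger~\cite{BD14} partition experts into three-member majority committees, and find that it is never optimal to put the best three in one committee and the worst three in another. In Section~\ref{sec:example} an attacker makes exactly this split emerge.

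In security games, it is standard to reduce equilibrium computation to the defender's best response by the ellipsoid method, and we do so too; see Xu~\cite{Xu16}, and Wang and Shroff~\cite{WS17} for non-additive utilities. Xu also proves a converse when target payoffs can be set freely, and gives a game with a hard best response but an easy equilibrium. Our single-task payoffs are all determined by the proficiencies, so we prove hardness of the game directly.

Several of our tools are classical. Families that do not interleave are the \emph{strongly separated} families of Leclerc and Zelevinsky~\cite{LZ98}. Varying two success probabilities at a time goes back at least to Hoeffding~\cite{Hoe56}, and the stability of an optimal basis in a linear program with an extreme parameter is the idea of asymptotic linear programming~\cite{Jer73}.

\section{Model}

There is a set of workers $W=\{1,\ldots,n\}$ with proficiencies $1\ge p_1\ge\cdots\ge p_n\ge1/2$. Unless attacked, worker $w$ labels a task correctly with probability $p_w$, independently of the others. There are $m$ binary labeling tasks with utilities $u_t>0$. An \emph{assignment} $s$ gives each task $t$ a possibly empty \emph{team} $S_t\subseteq W$, subject to a budget $\sum_t|S_t|\le B$. We may assume $B\le mn$; the model of~\cite{HV17} has $B=m$. In computational statements, all inputs are rationals written in binary.

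The attacker chooses a set $A$ of $\tau$ workers. In an \emph{integrity} attack they return wrong labels, and in a \emph{denial-of-service} (DoS) attack they return nothing. The kind of attack is part of the instance.

Labels are aggregated as follows. In a team of odd size, every member is a \emph{juror}. In a nonempty team of even size, the member with the largest index is an \emph{alternate} and the others are jurors. The set of jurors is the team's \emph{jury}. The defender counts the labels returned by jurors and, if some juror is silent, also any label returned by the alternate. It adopts the majority of the counted labels, tossing a fair coin on a tie. If no label is counted, the task fails.

Against one DoS target, this rule is at least as good as counting every label and tossing a coin on ties. The two rules agree when a team member is attacked. Otherwise, the coin on an even team amounts to discarding a random member, whereas we discard the weakest. For the same reason, under integrity attacks an even team with a coin is merely a lottery over odd teams. An alternate is never counted under integrity attacks, so there we take all nonempty teams to be odd.

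Let $f(S,A)$ be the probability that team $S$ produces the correct label under attack $A$. The defender's utility is
\[
u_{def}(s,A)=\sum_t u_t f(S_t,A).
\]
A \emph{policy} $q$ is a distribution over assignments. It \emph{uses} a team if it gives that team to some task with positive probability. The game is zero-sum and the attacker observes only $q$, so an optimal (Stackelberg) policy is one that attains
\[
V=\max_q\min_{|A|=\tau}\E_{s\sim q}\,u_{def}(s,A).
\]
Each $f(S,A)$ can be computed in polynomial time by the usual recursion for the number of successes in independent trials. We write $e_j(x_X)$ for the $j$th elementary symmetric polynomial in the numbers $(x_w)_{w\in X}$.

\section{Single target}

Throughout this section $\tau=1$. Call an instance \emph{regular} if $1>p_1>\cdots>p_n>1/2$. We first describe the optimal teams of regular instances, and then derive an algorithm for all instances.

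\subsection{Structure of optimal teams}

For a set $J$ of odd size, let $F(J)$ be the probability that its majority is correct when nobody is attacked. This is a symmetric function of the members' proficiencies, affine in each. Its derivative $\partial_wF(J)$ with respect to $p_w$ is the probability that the other members split evenly.

An attack on a juror $w$ has the same effect as replacing $p_w$ by a number $\pi$, which depends only on the \emph{type} of the team. Each type also has a pool $X$ of possible jurors:
\begin{center}
\begin{tabular}{llll}
Attack & Type of team & Pool $X$ & $\pi$\\ \hline
Integrity & odd & $W$ & $0$\\
DoS & one worker & $W$ & $0$\\
DoS & odd, at least three workers & $W$ & $1/2$\\
DoS & even, with alternate $\bar w$ & $\{1,\ldots,\bar w-1\}$ & $p_{\bar w}$
\end{tabular}
\end{center}
The last row is a separate type for each $\bar w$. In every case $p_w\ge\pi$ on $X$. Exchanging a juror for a non-juror from $X$ preserves the size and type of the team.

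Fix a type and a mixed attack $y$, where $y_w$ is the probability that $w$ is the target. Represent each $w\in X$ by the point
\[
\xi_w=(p_w,z_w),\qquad z_w=y_w(p_w-\pi)\ge0 .
\]
Since $F$ is affine in each proficiency, a team $S$ of this type with jury $J$ succeeds with probability
\begin{equation}\label{eq:G}
f(S,y):=\sum_w y_wf(S,\{w\})=F(J)-\sum_{w\in J}z_w\,\partial_wF(J).
\end{equation}
Call the jury \emph{stable} if no exchange of one juror for a non-juror from $X$ increases~\eqref{eq:G}. Our first observation concerns a juror who is ranked between two outsiders.

\begin{prop}\label{prop:below}
In a regular instance, let $J$ be stable and let $i,j,l\in X$ satisfy $p_i<p_j<p_l$. If $j\in J$ and $i,l\notin J$, then $\xi_j$ lies on or below the segment $\xi_i\xi_l$.
\end{prop}
\begin{proof}
With $J\setminus\{j\}$ fixed, \eqref{eq:G} is an affine function of the point $(p,z)$ of the remaining juror. The coefficient of $z$ is $-\partial_jF(J)<0$. If $\xi_j$ were strictly above the segment, its value would be less than that of the point of the segment directly beneath it. It would then be less than the value of $\xi_i$ or of $\xi_l$, contradicting stability.
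\end{proof}

The opposite pattern, an outsider ranked between two jurors, is the heart of the matter. We show that any two jurors are formally outperformed by two copies of one of them. An outsider on the segment between them lets the defender move part of the way toward either pair of copies.

\begin{prop}\label{prop:above}
In a regular instance, let $J$ be stable and let $i,j,l\in X$ satisfy $p_i<p_j<p_l$. If $i,l\in J$ and $j\notin J$, then $\xi_j$ lies strictly above the segment $\xi_i\xi_l$.
\end{prop}
\begin{proof}
Let $|J|=2h+1$ and $R=J\setminus\{i,l\}$. Let $c_r$ be the probability that exactly $r$ members of $R$ are correct when nobody is attacked. Let $c^w_r$ be the same probability with $p_w$ replaced by $\pi$, and put
\[
\tilde c_r=\Big(1-\sum_{w\in R}y_w\Big)c_r+\sum_{w\in R}y_wc_r^w .
\]
Regularity gives $c_{h-1}>0$ and $c^w_{h-1}>0$, so $\tilde c_{h-1}>0$. We claim that
\begin{equation}\label{eq:two}
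c_h>c_{h-1}\qquad\text{and}\qquad \tilde c_{h-1}c_h\ge\tilde c_hc_{h-1}.
\end{equation}
For the first inequality, $c_r$ is proportional to $e_r(o_R)$, where $o_w=p_w/(1-p_w)>1$. Since $|R|=2h-1$,
\[
h\,e_h(o_R)=\sum_{I\subseteq R,\ |I|=h-1}\ \prod_{w\in I}o_w\sum_{w'\in R\setminus I}o_{w'}>h\,e_{h-1}(o_R).
\]
For the second, fix $w\in R$ and let $\rho_r$ be the probability of exactly $r$ correct votes in $R\setminus\{w\}$. Then $c_r=(1-p_w)\rho_r+p_w\rho_{r-1}$ and $c^w_r=(1-\pi)\rho_r+\pi\rho_{r-1}$, so
\[
c^w_{h-1}c_h-c^w_hc_{h-1}=(p_w-\pi)(\rho_{h-1}^2-\rho_h\rho_{h-2})\ge0 .
\]
Here we used that the elementary symmetric polynomials of positive numbers form a log-concave sequence, by Newton's inequalities~\cite{HLP}. Summing with weights $y_w$ proves~\eqref{eq:two}.

Now fill the two remaining seats with arbitrary points $\xi=(p,z)$ and $\xi'=(p',z')$. Formula~\eqref{eq:G} becomes
\[
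H(\xi,\xi')=\Phi(p,p')-zD(p')-z'D(p),
\]
where
\begin{align*}
D(p)&=(1-p)c_h+pc_{h-1},\\
\Phi(p,p')&=\sum_{r>h}\tilde c_r+\tilde c_h(p+p'-pp')+\tilde c_{h-1}pp'.
\end{align*}
The slope of $\Phi(\cdot,p)$ is $\tilde D(p)=(1-p)\tilde c_h+p\tilde c_{h-1}$. Write $D_i=D(p_i)$, and similarly $D_l,\tilde D_i,\tilde D_l$. All four are positive, and $D_i>D_l$ by~\eqref{eq:two}. With $\Delta=p_l-p_i>0$, the gains from duplicating $l$ and from duplicating $i$ are
\begin{align*}
U_l&:=H(\xi_l,\xi_l)-H(\xi_i,\xi_l)=\Delta\tilde D_l+(z_i-z_l)D_l+z_l(D_i-D_l),\\
U_i&:=H(\xi_i,\xi_i)-H(\xi_i,\xi_l)=-\Delta\tilde D_i+(z_l-z_i)D_i-z_i(D_i-D_l).
\end{align*}
If $z_l\le z_i$, then $U_l>0$. If $z_l>z_i$, then by~\eqref{eq:two},
\[
D_iU_l+D_lU_i=\Delta^2(\tilde c_{h-1}c_h-\tilde c_hc_{h-1})+(D_i-D_l)(z_lD_i-z_iD_l)>0 .
\]
In both cases $\max(U_i,U_l)>0$.

Finally, write $p_j=(1-\lambda)p_i+\lambda p_l$ with $0<\lambda<1$, and suppose that $\xi_j$ is on or below the segment. In each argument, $H$ is affine and decreasing in the second coordinate. Hence
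\[
H(\xi_j,\xi_l)\ge H(\xi_i,\xi_l)+\lambda U_l,\qquad
H(\xi_i,\xi_j)\ge H(\xi_i,\xi_l)+(1-\lambda)U_i .
\]
So exchanging $i$ or $l$ for $j$ is a strict improvement, a contradiction.
\end{proof}

Say that two sets of workers \emph{interleave} if there are workers with $p_i<p_j<p_l$ such that one set meets $\{i,j,l\}$ in $\{i,l\}$ and the other meets it in $\{j\}$. Thus $J$ and $J'$ do not interleave exactly when one of $J\setminus J'$ and $J'\setminus J$ is ranked entirely above the other.

\begin{thm}\label{thm:sorted}
Consider a regular instance with $\tau=1$. If two teams of the same type are each used by some optimal policy, then their juries do not interleave. In particular, this holds for any two odd teams under integrity attacks, and for any two odd teams of size at least three under DoS attacks, whatever their sizes and tasks.
\end{thm}
\begin{proof}
Fix a minimax mixed attack $y$. Every assignment in the support of an optimal policy is a best response to $y$. Utilities are positive and an exchange uses no extra budget, so every jury in such an assignment is stable. Teams of the same type share the pool $X$ and the points $\xi_w$. If their juries interleaved on $i,j,l$, then $\xi_j$ would be on or below $\xi_i\xi_l$ by Proposition~\ref{prop:below}, and strictly above it by Proposition~\ref{prop:above}.
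\end{proof}

\subsection{Computing an optimal policy}

The conclusions of Propositions~\ref{prop:below} and~\ref{prop:above} involve only three points, and not the rest of the jury. This lets us list all candidates. Given a type and $y$, call $J\subseteq X'\subseteq X$ \emph{admissible in $X'$} if both conclusions hold for all triples in $X'$. Here $J$ may have either parity.

\begin{prop}\label{prop:count}
In a regular instance, at most $1+r+\binom r2$ sets are admissible in a set $X'$ of size $r$.
\end{prop}
\begin{proof}
For each triple with $p_i<p_j<p_l$, the position of $\xi_j$ rules out one of the intersections $\{j\}$ and $\{i,l\}$. By the Sauer--Shelah lemma~\cite{Sau72,She72}, a family of subsets of an $r$-set that realizes all eight intersections on no triple has at most $1+r+\binom r2$ members.
\end{proof}

Algorithm~\ref{alg:br} builds the admissible sets one worker at a time. It then divides the budget among the tasks by dynamic programming.

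\begin{algorithm}[hbt]
\caption{Best response to a mixed attack}\label{alg:br}
\textbf{input:} Proficiencies, utilities, the budget $B$, and a mixed attack $y$\\
\textbf{return:} An assignment that maximizes $\sum_tu_tf(S_t,y)$
\begin{algorithmic}[1]
\State $\mathcal T\leftarrow\{\emptyset\}$
\For{each type, with pool $X$}
  \State $\mathcal C\leftarrow\{\emptyset\}$
  \For{$w=1,\ldots,|X|$}
    \State $\mathcal C\leftarrow\mathcal C\cup\{J\cup\{w\}:J\in\mathcal C\}$
    \State delete from $\mathcal C$ the sets not admissible in $\{1,\ldots,w\}$
  \EndFor
  \State add to $\mathcal T$ every team of this type whose jury is in $\mathcal C$
\EndFor
\State $M(0,b)\leftarrow0$ for $b=0,\ldots,B$
\For{$t=1,\ldots,m$ and $b=0,\ldots,B$}
  \State $M(t,b)\leftarrow\max\{u_tf(S,y)+M(t-1,b-|S|):S\in\mathcal T,\ |S|\le b\}$
\EndFor
\State \Return an assignment attaining $M(m,B)$
\end{algorithmic}
\end{algorithm}

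\begin{thm}\label{thm:alg}
For $\tau=1$, either kind of attack, and any proficiencies in $[1/2,1]$, utilities and budget, an optimal policy can be computed exactly in polynomial time. Its support has at most $n+1$ assignments.
\end{thm}
\begin{proof}
We first compute a best response to a rational $y$. Suppose the instance is regular. Admissibility is preserved under restriction to fewer workers, so the inner loop of Algorithm~\ref{alg:br} finds all sets admissible in $X$. By Proposition~\ref{prop:count}, $\mathcal C$ always has $O(n^2)$ members, and so $|\mathcal T|=O(n^3)$. A best team of any given positive size has a stable jury, and therefore belongs to $\mathcal T$. Tasks interact only through the sizes of their teams, so the dynamic program returns a best response.

If the instance is not regular, let $N$ be twice the product of the denominators of all $p_w$ and $y_w$. Every $f(S,y)$ is a multiple of $1/N$. Build $\mathcal T$ from the regular proficiencies
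\[
p'_w=(1-\varepsilon)p_w+\varepsilon\Big(1-\frac{w}{2n+2}\Big),\qquad\varepsilon=\frac1{3nN}.
\]
The order of the workers is unchanged, and each $f(S,y)$ moves by at most $n\varepsilon=1/(3N)$. A best team of a given size for $p'$ is thus also best for $p$. We run the dynamic program on this list with the true proficiencies.

The value of the game is the optimum of the linear program
\[
\min\ v\quad\text{s.t.}\quad v\ge\sum_wy_w\,u_{def}(s,\{w\})\ \ \forall s,\qquad\sum_wy_w=1,\quad y\ge0 .
\]
Each constraint has polynomial encoding length, and the best response is a separation oracle. Under these conditions, the ellipsoid method finds an optimal solution and an optimal basic dual solution in polynomial time~\cite[Sections 6.4 and 6.5]{GLS}. The dual solution is an optimal policy. It has at most $n+1$ nonzero entries, because the program has $n+1$ variables.
\end{proof}

\subsection{Example}\label{sec:example}

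Theorem~\ref{thm:sorted} can determine a policy almost completely. With six identical workers and teams of three, every lottery that uses the workers equally is equally good. Arbitrarily small differences in proficiency select one of these lotteries.

\begin{prop}
Consider one task, $n=6$, $B=3$ and one DoS target. Along any sequence of regular instances whose proficiencies all tend to the same $p\in(1/2,1)$, optimal policies converge to the fair lottery between $\{1,2,3\}$ and $\{4,5,6\}$.
\end{prop}
\begin{proof}
Any limit point $q$ is optimal for identical workers. There, a triple earns $3p^2-2p^3>p$ if it avoids the attack and $p$ otherwise, while a smaller team earns at most $p$. So $q$ uses only triples and includes each worker with probability $1/2$. Consequently, any two workers are both present exactly as often as they are both absent. By Theorem~\ref{thm:sorted}, the triples used by $q$ do not interleave.

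A triple containing $1$ and $6$ interleaves with any triple containing neither, so each used triple contains exactly one of them. Given this, a triple containing $2$ and $5$ interleaves with one containing neither, since the latter contains $3$. So each used triple contains exactly one of $2$ and $5$. Next, a triple containing $1$ and $5$ interleaves with one containing neither, since the latter contains $2$. Thus each used triple contains $\{1,2\}$ or $\{5,6\}$. Finally, the pair $1,4$ shows that $\{1,2,4\}$ and $\{3,5,6\}$ are equally likely. They interleave, so neither is used.
\end{proof}

\section{Multiple targets}

We now fix $\tau\ge2$. A distribution $\mu$ on the $k$-subsets of $W$ is a \emph{design} if every $\tau$-set is contained in $S\sim\mu$ with the same probability. That probability must be $\theta=\binom k\tau/\binom n\tau$. We show that with very accurate and nearly identical workers, the game becomes an optimization over designs. We then show that this optimization is hard.

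\subsection{Nearly identical workers}

Choose an integer $d\ge1$, and set
\[
\begin{array}{lll}
k=2d+2\tau-1,&C=\binom{k-\tau}{d}&\text{for integrity attacks,}\\[2pt]
k=2d+\tau,&C=\frac12\binom{k-\tau}{d}&\text{for DoS attacks.}
\end{array}
\]
There is one task, of utility $1$. The budget is $B=k$, and there are $n\ge k+\tau$ workers. A set $Z$ of $\tau-1$ workers is \emph{special}, and every other worker $w$ is \emph{ordinary} and has an integer \emph{offset} $a_w$. For small $\delta>0$, let
\[
p_w=1-\eta(1+\epsilon_w),\qquad\eta=\delta^{\tau+4}.
\]
Here $\epsilon_w=\delta^2a_w$ for ordinary workers, $\epsilon_w=(-1)^\tau\delta$ for one special worker, and $\epsilon_w=\delta$ for the other special workers. Asymptotic notation refers to $\delta\to0$ with everything else fixed.

Define the scaled loss $L(S,A)=(1-f(S,A))/(C\eta^d)\ge0$. Its minimax value is $\Lambda=(1-V)/(C\eta^d)$. To leading order, a full team loses only when it contains every target.

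\begin{prop}\label{prop:loss}
If $|S|=k$, then
\[
L(S,A)=\I\{A\subseteq S\}\,\frac{e_d\big((1+\epsilon)_{S\setminus A}\big)}{\binom{k-\tau}{d}}+O(\eta).
\]
If $|S|<k$, then $\sum_AL(S,A)\ge\binom k\tau+1-o(1)$.
\end{prop}
\begin{proof}
Consider integrity attacks. A team of size $k$ fails when at least $d+\tau$ labels are wrong. This takes $d$ honest mistakes if $A\subseteq S$, and at least $d+1$ otherwise, which gives the formula. A smaller team has at most $k-2$ members. Under an attack with $A\subseteq S$ or $S\subseteq A$, it fails with probability $\Omega(\eta^{d-1})$, so $L(S,A)\to\infty$.

Consider DoS attacks and $|S|=k$. If $A\subseteq S$, some juror is silent because $\tau\ge2$, so all $2d$ surviving labels are counted. Then $d$ mistakes cause a tie, and fewer cause no failure. If $A\not\subseteq S$, at least $\min(k-\tau+1,k-1)=2d+1$ labels are counted, and failure takes at least $d+1$ mistakes. This gives the formula.

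For a smaller team, $L(S,A)\ge1-o(1)$ whenever at most $2d$ labels are counted. For $2d$ and $2d-1$ labels this follows from $\frac12\binom{2d}d=\binom{2d-1}d=C$, and with fewer labels the failure probability is $\Omega(\eta^{d-1})$. Extend $S$ to a set of size $k-1$. Every attack with at least $\tau-1$ targets in that set leaves at most $2d$ labels. There are $\binom{k-1}\tau+(n-k+1)\binom{k-1}{\tau-1}>\binom k\tau$ such attacks.
\end{proof}

Next we construct a mixed attack that cancels the differences between full teams up to degree $\tau$. For a polynomial $P(x)=\sum_jP_jx^j$ and a set $X$ with $|X|\ge\deg P$, let
\[
P[X]=\sum_jP_j\,e_j(\epsilon_X)\Big/\binom{|X|}{j}.
\]
As a polynomial in $\epsilon_X$, this is the only one that is symmetric, is affine in each variable, and equals $P(x)$ when all variables equal $x$. Take $P(x)=(1+x)^d$, and let $Q$ be the Taylor polynomial of degree $\tau$ of $(1+x)^{-d}$ at $0$. Define
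\[
y_A=\frac{Q[A]}{\binom k\tau},\qquad Y=\sum_Ay_A,\qquad\kappa=\frac{\binom{d+\tau}{\tau+1}}{\binom k{\tau+1}}>0 .
\]
Note that $y_A\to1/\binom k\tau$ and $Y\to1/\theta$. Finally, let
\[
\varphi(S)=\I\{Z\subseteq S\}\,e_2(a_{S\setminus Z})
\]
for $|S|=k$, let $\varphi(S)=0$ for smaller teams, and let $\varphi^*$ be the minimum of $\E_\mu\varphi$ over designs $\mu$.

\begin{prop}\label{prop:limit}
As $\delta\to0$, every limit point of optimal policies is a design, and
\[
Y\Lambda=1+\kappa\,\delta^{\tau+3}\big(\varphi^*+o(1)\big).
\]
\end{prop}
\begin{proof}
Let $|S|=k$. The fraction in Proposition~\ref{prop:loss} is $P[S\setminus A]$. The sum $\sum_{A\subseteq S}y_AP[S\setminus A]$ is symmetric in $\epsilon_S$, affine in each variable, and equal to $P(x)Q(x)$ on the diagonal. It therefore equals $(PQ)[S]$. By the choice of $Q$,
\[
P(x)Q(x)=1+(-1)^\tau\binom{d+\tau}{\tau+1}x^{\tau+1}+\text{higher powers of }x .
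\]
A product of $\epsilon_w$ over $j\ge\tau+1$ distinct workers, of whom $i\le\tau-1$ are special, is a multiple of $\delta^{2j-i}$. The exponent is at least $\tau+3$, with equality only for $Z$ together with two ordinary workers. Since $\prod_{w\in Z}\epsilon_w=(-1)^\tau\delta^{\tau-1}$, we obtain
\begin{equation}\label{eq:cancel}
\sum_Ay_AL(S,A)=1+\kappa\,\delta^{\tau+3}\varphi(S)+O(\delta^{\tau+4}).
\end{equation}

For the upper bound, let $\mu$ be a design that gives every $k$-set positive probability. The matrix $(L(S,A))_{|S|=k}$ tends to the inclusion matrix of $\tau$-sets in $k$-sets. That matrix has rank $\binom n\tau$ whenever $\tau\le k\le n-\tau$~\cite{Got66}. Hence the equations $\sum_S\mu_\delta(S)L(S,A)=\theta$, one for each $A$, have solutions $\mu_\delta\to\mu$. For small $\delta$ these are positive. After normalization they are policies that still tend to $\mu$ and have the same loss under every attack. Averaging~\eqref{eq:cancel} over such a policy gives
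\[
Y\Lambda\le1+\kappa\,\delta^{\tau+3}\big(\E_\mu\varphi+o(1)\big).
\]
The uniform distribution is a design, and mixing with it shows that designs of full support are dense among all designs. So the bound holds with $\varphi^*$ in place of $\E_\mu\varphi$.

For the lower bound, let $q_\delta$ be optimal. For small $\delta$ all $y_A$ are positive. By~\eqref{eq:cancel} and the second part of Proposition~\ref{prop:loss},
\[
Y\Lambda\ge\E_{q_\delta}\sum_Ay_AL(S,A)\ge1+\kappa\,\delta^{\tau+3}\E_{q_\delta}\varphi+\frac{\Pr_{q_\delta}(|S|<k)}{2\binom k\tau}-O(\delta^{\tau+4}).
\]
Together with the upper bound, this shows that $\Pr_{q_\delta}(|S|<k)\to0$ and $\Lambda\to\theta$. Any limit point of $q_\delta$ is thus a distribution on $k$-sets that covers each $A$ with probability at most $\theta$. These probabilities average to $\theta$, so it is a design. Hence $\liminf\E_{q_\delta}\varphi\ge\varphi^*$, which completes the proof.
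\end{proof}

One consequence is that Theorem~\ref{thm:sorted} does not extend to two targets.

\begin{prop}
For $\tau=2$ and integrity attacks, there is a regular single-task instance in which every optimal policy uses two interleaving teams.
\end{prop}
\begin{proof}
Take $d=1$, so that $k=5$, together with $n=100$, distinct offsets and small $\delta$. By Proposition~\ref{prop:limit}, every optimal policy places each of the $4950$ pairs in some used team of five. This takes at least $495$ teams. Two distinct teams of five that do not interleave have different sums of ranks, and only $476$ sums are possible.
\end{proof}

\subsection{Hardness}

The function $\varphi$ depends only on the teams that contain $Z$. We need to know that these teams can be prescribed.

\begin{prop}\label{prop:design}
Suppose the ordinary workers are partitioned into $g=(\tau k)^{2\tau}$ blocks $K_1,\ldots,K_g$, each of size $k-\tau+1$. Then there is a design in which the only used sets containing $Z$ are the sets $Z\cup K_i$.
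\end{prop}
\begin{proof}
Let $\Gamma$ be the group of permutations of $W$ that fix each special worker and map blocks to blocks. The \emph{level} of a set is the number of blocks it meets, and its \emph{excess} is its size minus its level. Deleting a worker lowers the excess by one, unless that worker is ordinary and is the only member of the set in its block; in that case the excess is unchanged. Every $\tau$-set has a level between $1$ and $\tau$.

We place nonnegative $\Gamma$-invariant weights on $k$-sets in $\tau$ stages. The \emph{coverage} of a $\tau$-set is the total weight of the sets containing it. After stage $\ell$, every $\tau$-set of level at most $\ell$ will have coverage $1$, and every set of positive weight will contain such a $\tau$-set. Stage $1$ gives weight $1$ to each $Z\cup K_i$.

In stage $\ell\ge2$, consider an orbit $O$ of $\tau$-sets of level $\ell$. We first check that its members have coverage at most $1$ when the stage begins. The total weight placed so far is at most the number of $\tau$-sets of level below $\ell$, which is at most $\binom g{\ell-1}(\tau k)^\tau$. Each $k$-set contains at most $k^\tau$ members of $O$, and $|O|\ge\binom g\ell$. By invariance, each member of $O$ has coverage at most
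\[
\frac{\ell}{g-\ell+1}(\tau k)^\tau k^\tau\le\frac{2\tau^{\tau+1}k^{2\tau}}{g}\le1 .
\]

Let $\mathcal K_O$ consist of the $k$-sets obtained from a member of $O$ by adding $k-\tau$ workers from distinct blocks that it does not meet. Such a set $S$ has excess $\tau-\ell$, so its $\tau$-subsets have level at least $\ell$. A $\tau$-subset has level exactly $\ell$ only if every deleted worker is ordinary and alone in its block within $S$, and then the subset belongs to $O$. Uniform weight on $\mathcal K_O$ therefore raises the coverage of all members of $O$ equally, and affects no other $\tau$-set of level at most $\ell$. For each $O$, add just enough to reach coverage $1$.

After stage $\tau$, normalizing the weights gives a design. The sets added after stage $1$ have excess at most $\tau-2$, so none of them contains $Z$.
\end{proof}

\begin{thm}\label{thm:hard}
Fix $\tau\ge2$ and either kind of attack. Given an instance and a rational $v$, written in binary, it is NP-complete to decide whether $V\ge v$. This holds for instances with a single task, and also for instances with $B=m$.
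\end{thm}
\begin{proof}
In standard form, the defender's linear program has $\binom n\tau+1$ equality constraints: one for each attack, with a slack variable, and one for total probability. An optimal basic solution has polynomial size and its guarantee can be checked in polynomial time. So the problem is in NP.

We reduce from Subset Sum~\cite{GJ79}. The input consists of positive integers $\nu_1,\ldots,\nu_r$ with total $\Sigma$, and a target $\sigma$ with $0<\sigma<\Sigma$. We may assume $r\ge\tau+2$. Choose $d\ge1$ so that $b=k-\tau+1$ is $r$ or $r+1$. Take $gb$ ordinary workers, where $g=(\tau k)^{2\tau}$, with offsets
\[
-\sigma,\quad\sigma-\Sigma,\quad\nu_1,\ldots,\nu_r,\quad0,\ldots,0 .
\]
Let $w_0$ be the first of these workers. Write $a(S)$ for the sum of the offsets of the ordinary workers in $S$, and let $\alpha=\sum_wa_w^2$. For an ordinary worker $w$, the set $Z\cup\{w\}$ has size $\tau$. Every design $\mu$ therefore satisfies
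\begin{equation}\label{eq:square}
2\,\E_\mu\varphi=\E_\mu\big[\I\{Z\subseteq S\}\,a(S)^2\big]-\theta\alpha .
\end{equation}

Suppose some of the $\nu_i$ sum to $\sigma$. Group them with the offset $-\sigma$, and group the remaining $\nu_i$ with $\sigma-\Sigma$. Each group has sum zero and at most $r\le b$ members. Padding with zeros partitions the ordinary workers into blocks of size $b$ and sum zero. Proposition~\ref{prop:design} and~\eqref{eq:square} give $\varphi^*=-\theta\alpha/2$.

Suppose instead that no subset sums to $\sigma$. Then every set of $b$ ordinary workers containing $w_0$ has nonzero sum. Indeed, without the second worker a zero sum would be a solution, and with that worker a zero sum would need $r+2>b$ members. Hence $\I\{Z\subseteq S\}a(S)^2\ge\I\{Z\cup\{w_0\}\subseteq S\}$ for every $k$-set $S$, and $\varphi^*\ge\theta(1-\alpha)/2$.

The number $\varphi_0=\theta(1-2\alpha)/4$ strictly separates the two cases. Define
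\[
v(\delta)=1-C\eta^d\,\frac{1+\kappa\varphi_0\delta^{\tau+3}}{Y}.
\]
Since $V=1-C\eta^d\Lambda$, Proposition~\ref{prop:limit} gives
\begin{equation}\label{eq:sign}
\frac{V-v(\delta)}{\eta^d\delta^{\tau+3}}\longrightarrow C\theta\kappa(\varphi_0-\varphi^*).
\end{equation}
For all sufficiently small $\delta$, then, $V>v(\delta)$ on YES instances and $V<v(\delta)$ on NO instances. To obtain $B=m$, add $k-1$ tasks of utility $\eta^{d+1}$. This changes $V$ by at most $k\eta^d\delta^{\tau+4}$, so~\eqref{eq:sign} still holds.

It remains to find a sufficiently small $\delta$ of polynomial length. For small $\delta$ the order of the workers is fixed, with ties broken once and for all. Every entry of the defender's linear program is then a polynomial in $\delta$, whose degree and coefficient lengths are polynomial in the size of the Subset Sum instance. The same is true of the numerator and denominator of $v(\delta)$. Consider any basis. By Cramer's rule, the signs of certain integer polynomials in $\delta$ determine whether it is nonsingular, primal feasible and dual feasible, and how its objective value compares with $v(\delta)$. These polynomials are formed from $v(\delta)$ and from determinants of order at most $\binom n\tau+2$. Their coefficients are therefore at most $2^N$ in absolute value, where $N$ is a polynomial in the input size that does not depend on the basis. Enlarge $N$ so that the bound also covers $p_w-p_{w'}$, $2p_w-1$, $1-p_w$ and $Y$, with denominators cleared.

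A nonzero integer polynomial with coefficients bounded by $2^N$ has no root in $(0,\delta_0]$, where $\delta_0=2^{-N-2}$, because its lowest term outweighs all the others there. So the instance is valid throughout this interval, a basis that is optimal at one point of it is optimal at every point, and $V-v(\delta)$ has constant sign. The reduction outputs the instance at $\delta_0$ and the threshold $v(\delta_0)$. Both are computable in polynomial time.
\end{proof}

\section{Discussion and Conclusions}

We asked who should serve with whom when tasks go to random voting teams and the workers can be attacked. Against one target and with regular proficiencies, optimal juries of the same type are sorted by proficiency. This structure lets us remove the one-worker-per-task restriction of~\cite{HV17} and still solve the randomized game exactly in polynomial time. Against two targets the defender can be forced to mix its teams, and for every fixed $\tau\ge2$ the exact problem is NP-complete. The reduction shows where the change occurs. It needs a special worker to set the sign of the quadratic term $\varphi$, and there are $\tau-1$ special workers.

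These results have limits. The hard instances use exponentially small differences in proficiency, so they do not rule out efficient approximation. Our algorithm relies on the ellipsoid method, and we have not evaluated it experimentally. It also depends on the aggregation rule: we do not cover weighted majority, or other ways of breaking ties under denial of service. Finally, as in~\cite{HV17}, workers have no capacity limits. It would be interesting to know whether optimal teams remain sorted when votes are weighted by proficiency.

\begin{thebibliography}{99}
\bibitem{HV17} C.~Hajaj and Y.~Vorobeychik, ``Adversarial task allocation,'' arXiv:1709.00358, 2017.
\bibitem{HV18} C.~Hajaj and Y.~Vorobeychik, ``Adversarial task assignment,'' in \emph{Proc.\ IJCAI}, pp.~3783--3789, 2018.
\bibitem{ST20} R.~Schwartz and P.~Tokekar, ``Robust multi-agent task assignment in failure-prone and adversarial environments,'' arXiv:2007.00100, 2020.
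\bibitem{Cao12} C.~C. Cao, J.~She, Y.~Tong, and L.~Chen, ``Whom to ask? Jury selection for decision making tasks on micro-blog services,'' \emph{Proc.\ VLDB Endowment}, vol.~5, no.~11, 2012.
\bibitem{BD14} R.~Ben-Yashar and L.~Danziger, ``On the optimal composition of committees,'' \emph{Social Choice and Welfare}, vol.~43, no.~4, pp.~973--980, 2014.
\bibitem{Xu16} H.~Xu, ``The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design,'' arXiv:1603.02377, 2016.
\bibitem{WS17} S.~Wang and N.~Shroff, ``Security game with non-additive utilities and multiple attacker resources,'' arXiv:1701.08644, 2017.
\bibitem{LZ98} B.~Leclerc and A.~Zelevinsky, ``Quasicommuting families of quantum Pl\"ucker coordinates,'' \emph{Amer.\ Math.\ Soc.\ Transl.\ Ser.~2}, vol.~181, pp.~85--108, 1998.
\bibitem{Hoe56} W.~Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Ann.\ Math.\ Statist.}, vol.~27, pp.~713--721, 1956.
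\bibitem{Jer73} R.~G. Jeroslow, ``Asymptotic linear programming,'' \emph{Operations Research}, vol.~21, pp.~1128--1141, 1973.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.
\bibitem{Sau72} N.~Sauer, ``On the density of families of sets,'' \emph{J.\ Combin.\ Theory Ser.~A}, vol.~13, pp.~145--147, 1972.
\bibitem{She72} S.~Shelah, ``A combinatorial problem; stability and order for models and theories in infinitary languages,'' \emph{Pacific J.\ Math.}, vol.~41, pp.~247--261, 1972.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Got66} D.~H. Gottlieb, ``A certain class of incidence matrices,'' \emph{Proc.\ Amer.\ Math.\ Soc.}, vol.~17, pp.~1233--1237, 1966.
\bibitem{GJ79} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
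\end{thebibliography}
\end{document}
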